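# A spectral criterion for hybrid steepest descent with memory and variable coefficients, with an application to split inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study hybrid steepest descent schemes that store finitely many vectors and evaluate finitely many weakly regular sequences of firmly quasinonexpansive mappings. Their coefficients are bounded and may vary arbitrarily, subject to consistency, fading-memory and positivity assumptions. We associate with such a scheme a number $\nu$, the bottom of the essential spectrum of an explicit quadratic form. If $\nu>0$, the scheme converges strongly for every consistent problem with a Lipschitz, strongly monotone operator and all vanishing, nonsummable descent steps. If $\nu<0$, it diverges on an example in the plane. For constant coefficients we give a necessary and sufficient condition that also decides the case $\nu=0$. As an application, we extend a theorem of Kutbi, Latif and Qin on split inclusions with fixed point constraints. For constant relaxation, inertia and delay, we find the exact range of the step size in their method.

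**MSC:** 47H05; 47H09; 47J25; 65K15

**Keywords:** Hybrid steepest descent; Split inclusion; Quasinonexpansive mapping; Variational inequality; Strong convergence

## 1 Introduction-preliminaries

All Hilbert spaces below are real, and $A:H_1\to H_2$ is a nonzero bounded linear operator. Given maximal monotone operators $N$ on $H_1$ and $M$ on $H_2$, the split inclusion problem asks for a point of
$$\mathrm{SIP}(M,N)=\{x\in H_1:\ 0\in Nx,\ 0\in M(Ax)\}.$$
When $N$ and $M$ are normal cones, this is the split feasibility problem of Censor and Elfving [9]. We write $\mathrm{Res}^N_s=(I+sN)^{-1}$.

A mapping $S$ is *quasinonexpansive* if $\mathrm{Fix}(S)\ne\emptyset$ and $\|Sx-p\|\le\|x-p\|$ for all $x$ and all $p\in\mathrm{Fix}(S)$. The mapping $I-S$ is *demiclosed at zero* if $x_i\rightharpoonup x$ and $x_i-Sx_i\to0$ imply $Sx=x$. Nonexpansive mappings with a fixed point have both properties. For mappings $S_i$ on $H_1$ and weights $\eta_i\in(0,1)$, the $W$-mappings of Shimoji and Takahashi [20] are
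$$U_{n,n+1}=I,\qquad U_{n,i}=(1-\eta_i)I+\eta_iS_iU_{n,i+1}\quad(i=n,\dots,1),\qquad W_n=U_{n,1}.$$

Let $F$ be Lipschitz and $\tau$-strongly monotone. For each nonempty closed convex set $\Omega$, there is exactly one point $\widetilde x$ with
$$\widetilde x\in\Omega,\qquad \langle F\widetilde x,y-\widetilde x\rangle\ge0\quad\forall y\in\Omega. \tag{1.1}$$
Yamada's hybrid steepest descent method [25] approximates $\widetilde x$ without projecting onto $\Omega$. Its steps are subject to
$$\alpha_n\in(0,1),\qquad \alpha_n\to0,\qquad \textstyle\sum_n\alpha_n=\infty. \tag{1.2}$$
For $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{SIP}(M,N)$, Kutbi, Latif and Qin [15, Theorem 2.1] proved strong convergence of
$$\begin{cases}y_n=\gamma_n\mathrm{Res}^N_{s_n}\big(x_n+\gamma A^*(\mathrm{Res}^M_{r_n}-I)Ax_n\big)+(1-\gamma_n)x_n,\\ x_{n+1}=\beta_n(I-\mu\alpha_nF)W_ny_n+(1-\beta_n)x_n.\end{cases} \tag{1.3}$$
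They assume nonexpansive $S_i$, $\gamma\|A\|^2<1$, $\sup_i\eta_i<1$, a bound on $\mu$, and conditions on successive differences of the parameters. Their proof uses $\alpha_n\to0$, although their statement omits it.

Several of these restrictions have been relaxed for related methods. The range $\gamma\|A\|^2<2$ appears in [4]. Sequences of quasinonexpansive mappings are treated in [1, 6]. Sulaver allows arbitrary weights $\eta_i$ in [21] and vanishing resolvent parameters in [22]. Composition rules for conically averaged mappings and relaxed cutters permit relaxations beyond the classical range [2, 5, 8, 11], and inertial iterations are analyzed in [18]. Each of these results concerns a particular form of iteration.

General linear algorithms with memory have been studied by the methods of absolute stability [16]. The paper [23] characterizes the existence of quadratic Lyapunov inequalities, and [12] searches for cycles. Kharitenko and Scherer [14] show that a multiplier test becomes exact after lifting to higher dimension, for a stable time-invariant linear part. These works do not treat the selection of the solution of (1.1) by vanishing steps.

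In this paper we give one test for a whole class of hybrid steepest descent schemes. The class allows nested evaluations, multistep inertia, bounded delays and arbitrarily varying coefficients, under assumptions (H1)–(H3) below.

- Theorem 2.1 shows that the sign of one number $\nu$ decides convergence whenever $\nu\ne0$.
- Theorem 2.2 gives a necessary and sufficient condition for constant coefficients, including the case $\nu=0$.
- Theorem 2.3 gives the exact range of $\gamma$ for (1.3) with constant relaxation, inertia and delay.
- Corollary 2.1 contains the theorem of [15].

We borrow the Gram matrix formulation from [10], the available storage function from [24], and a facial reduction argument from [3]. The last-index argument is in the spirit of [17].

Following [7], with the limit set made explicit, we call a sequence $\{T_n\}$ of mappings on $H$ *weakly regular* with respect to a nonempty closed convex set $C$ if

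- $\langle x-T_nx,T_nx-p\rangle\ge0$ for all $n$, $x\in H$ and $p\in C$;
- $n_i\to\infty$, $x_i\rightharpoonup x$ and $x_i-T_{n_i}x_i\to0$ imply $x\in C$.

We need four lemmas. The first is the discrete positive real lemma.

**Lemma 1.1** ([13]) *Let $Z(\zeta)=\hat J+\hat K(\zeta I-\hat E)^{-1}\hat B$ be a minimal real realization of a square rational matrix, where $\hat E$ has spectral radius less than $1$. If $Z(\zeta)+Z(\zeta)^*\succeq0$ for $|\zeta|=1$, then there is $P\succ0$ such that*
$$(\hat E\xi+\hat Bb)^TP(\hat E\xi+\hat Bb)-\xi^TP\xi\le2b^T(\hat K\xi+\hat Jb)\quad\forall\xi,b.$$

**Lemma 1.2** *Suppose that $\liminf r_n>0$ and $\liminf s_n>0$. Let each $S_i$ be quasinonexpansive with $I-S_i$ demiclosed at zero. Then*
$$T_{n,1}=I-\|A\|^{-2}A^*(I-\mathrm{Res}^M_{r_n})A,\qquad T_{n,2}=\mathrm{Res}^N_{s_n},\qquad T_{n,3}=\tfrac12(I+S_1U_{n,2})$$
*are weakly regular with respect to $A^{-1}(M^{-1}0)$, $N^{-1}0$ and $\bigcap_i\mathrm{Fix}(S_i)$, respectively, provided these sets are nonempty.*

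*Proof* Resolvents are firmly nonexpansive, and maximal monotone graphs are sequentially weakly-strongly closed. This settles $T_{n,2}$.

For $Ap\in M^{-1}0$ and $y=(I-\mathrm{Res}^M_{r_n})Ax$, we have
$$\langle A^*y,x-p\rangle\ge\|y\|^2\ge\|A\|^{-2}\|A^*y\|^2.$$
This gives the first property for $T_{n,1}$. It also shows that $A^*y\to0$ forces $y\to0$ when $x$ stays bounded, which gives the second property.

For $p\in\bigcap_i\mathrm{Fix}(S_i)$, backward induction gives
$$\|U_{n,i}x-p\|^2\le\|x-p\|^2-\eta_i(1-\eta_i)\|x-S_iU_{n,i+1}x\|^2. \tag{1.4}$$
Thus $T_{n,3}$ has the first property. Let $n_l\to\infty$ and $x_l\rightharpoonup x$, and put $y_{l,i}=U_{n_l,i}x_l$. Suppose that $x_l-S_iy_{l,i+1}\to0$ for some $i$. Since $\|S_iy_{l,i+1}-p\|\le\|y_{l,i+1}-p\|$, inequality (1.4) with index $i+1$ gives $x_l-S_{i+1}y_{l,i+2}\to0$. Hence $y_{l,i+1}-x_l\to0$, and demiclosedness gives $S_ix=x$. Induction from $i=1$ proves the second property. □

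**Lemma 1.3** *If $v\ne0$ and $\langle b,v-b\rangle\ge0$ in a Euclidean space, then there is a linear firmly nonexpansive mapping $J$ with $Jv=v-b$. If $b\ne0$, we can choose it so that $I-J$ is invertible.*

*Proof* Take $J=(I+R)/2$, where $Rx=\langle x,v\rangle(v-2b)/\|v\|^2$. Then $\|R\|\le1$. The only possible nonzero eigenvalue of $R$ is $1-2\langle b,v\rangle/\|v\|^2$, which is less than $1$ when $b\ne0$. □

**Lemma 1.4** *Let $\mathcal K$ be a compact convex set in a finite-dimensional space, and let $\mathcal G,\mathcal G'$ be linear maps on that space. Suppose that $\mathcal GX=\mathcal G'X$ has exactly one solution $X_*$ in $\mathcal K$, and that $X_*$ is an extreme point of $\mathcal K$. If $X_t\in\mathcal K$ and $\mathcal GX_{t+1}=\mathcal G'X_t$ for all $t\in\mathbb Z$, then $X_t=X_*$ for all $t$.*

*Proof* Let $\mathcal R$ be the closed convex hull of $\{X_t\}$, and put $\Delta=\mathcal G'-\mathcal G$. By telescoping, the averages of $X_t$ over $[1,n]$ and over $[-n,-1]$ both tend to $X_*$. In particular, $0\in\Delta\mathcal R$.

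Suppose that $0\notin\mathrm{ri}(\Delta\mathcal R)$. Then some linear functional $\ell$ is nonpositive, and not identically zero, on $\Delta\mathcal R$. The sequence $\ell(\mathcal GX_t)$ is nonincreasing and has the limit $\ell(\mathcal GX_*)$ at both ends. It is therefore constant, so $\ell$ vanishes on $\Delta\mathcal R$, a contradiction.

Hence $0\in\mathrm{ri}(\Delta\mathcal R)=\Delta(\mathrm{ri}\,\mathcal R)$ by [19, Theorem 6.6], and so $X_*\in\mathrm{ri}\,\mathcal R$. Since $X_*$ is extreme, $\mathcal R=\{X_*\}$. □

## 2 Main results

Real matrices act on tuples of vectors by forming linear combinations, and $\mathbf 1$ denotes a column of ones. We consider schemes that store $\mathbf x_n\in H^k$ and evaluate $m$ mappings in each iteration:
$$\begin{cases}\mathbf v_n=C_n\mathbf x_n-D_n\mathbf b_n,\qquad b_{n,j}=v_{n,j}-T_{n,j}v_{n,j}\quad(1\le j\le m),\\ u_n=c_n^T\mathbf x_n-f_n^T\mathbf b_n,\\ \mathbf x_{n+1}=E_n\mathbf x_n-B_n\mathbf b_n-\alpha_ng_nFu_n,\qquad n\ge1.\end{cases} \tag{2.1}$$
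Put $\Phi(n,l)=E_{n-1}\cdots E_l$, with $\Phi(l,l)=I$. The following assumptions are in force throughout.

**(H1)** All coefficients are bounded, $D_n$ is strictly lower triangular, $E_n\mathbf 1=\mathbf 1$, $C_n\mathbf 1=\mathbf 1$ and $c_n^T\mathbf 1=1$.

**(H2)** There are vectors $\pi_l$ and $\rho\in(0,1)$ such that $\Phi^\circ(n,l):=\Phi(n,l)-\mathbf 1\pi_l^T=O(\rho^{n-l})$, uniformly in $n\ge l$.

**(H3)** The entries of $w_n:=B_n^T\pi_{n+1}$ and the numbers $h_n:=\pi_{n+1}^Tg_n$ are bounded below by a positive constant.

Assumption (H1) makes the scheme explicit and translation invariant. Assumption (H2) says that the stored vectors merge geometrically when all residuals and descent steps vanish. It implies that $\{\pi_n\}$ is bounded, $\pi_n^T\mathbf 1=1$ and $\pi_{n+1}^TE_n=\pi_n^T$. Assumption (H3) says that each residual, and $F$, is subtracted on balance.

We call the scheme *universally convergent* if every component of $\mathbf x_n$ converges strongly to the solution of (1.1) for all of the following data:

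- any Hilbert space $H$ and any $\mathbf x_1\in H^k$;
- any sequences $\{T_{n,j}\}_n$ that are weakly regular with respect to sets $\Omega_j$ with $\Omega=\bigcap_j\Omega_j\neq\emptyset$;
- any Lipschitz, strongly monotone $F:H\to H$ and any steps satisfying (1.2).

Let $\Lambda_n=\mathrm{diag}(w_n)$, $G_{n,n}=D_n$, and $G_{n,l}=C_n\Phi^\circ(n,l+1)B_l$ for $l<n$. Define
$$q_n(\mathbf b)=2\Big\langle\Lambda_n\mathbf b_n,\ \mathbf b_n+\sum_{l\le n}G_{n,l}\mathbf b_l\Big\rangle-\|w_n^T\mathbf b_n\|^2,\qquad Q(\mathbf b)=\sum_nq_n(\mathbf b),$$
and
$$\nu=\lim_{l\to\infty}\inf\Big\{Q(\mathbf b):\ \mathbf b_n\in\mathbb R^m,\ \mathbf b\text{ finitely supported in }[l,\infty),\ \sum_n\|\mathbf b_n\|^2=1\Big\}.$$
Thus $\nu$ is the bottom of the essential spectrum of $Q$, and it depends only on the coefficients.

**Theorem 2.1** *Assume (H1)–(H3).*

*(i) If $\nu>0$, then (2.1) is universally convergent.*

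*(ii) If $\nu<0$, then there are weakly regular sequences of Lipschitz mappings on $\mathbb R^2$ with $\Omega=\{0\}$, steps satisfying (1.2), and a starting point such that $\|\mathbf x_n\|\to\infty$ for $F=I$.*

*(iii) We have $\nu>0$ if and only if, for some $\varepsilon>0$, the scheme with $B_n$ and $D_n$ multiplied by $1+\varepsilon$ is universally convergent.*

*Proof* There are six steps. The symbol $\lesssim$ hides constants independent of $n$.

*Step 1. An energy identity.* Translate so that $\widetilde x=0$. Then
$$\sigma_{n,j}:=\langle b_{n,j},v_{n,j}-b_{n,j}\rangle\ge0,\qquad\|b_{n,j}\|\le\|v_{n,j}\|.$$
For $z_n=\pi_n^T\mathbf x_n$, the scheme gives
$$z_{n+1}=z_n-w_n^T\mathbf b_n-\alpha_nh_nFu_n,$$
$$\mathbf x_n-\mathbf 1z_n=\Phi^\circ(n,1)\mathbf x_1-\sum_{l<n}\Phi^\circ(n,l+1)(B_l\mathbf b_l+\alpha_lg_lFu_l). \tag{2.2}$$
Hence
$$\mathbf v_n=\mathbf 1z_n-\sum_{l\le n}G_{n,l}\mathbf b_l+\boldsymbol\psi_n,$$
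where $\boldsymbol\psi_n$ collects the terms containing $\mathbf x_1$ or $F$. Expanding $\|z_{n+1}\|^2$ and using this formula in $\langle b_{n,j},z_n\rangle$, we obtain
$$\|z_{n+1}\|^2=\|z_n\|^2-2\sum_jw_{n,j}\sigma_{n,j}-q_n(\mathbf b)+R_n, \tag{2.3}$$
where
$$R_n=2\langle\Lambda_n\mathbf b_n,\boldsymbol\psi_n\rangle-2\alpha_nh_n\langle Fu_n,z_n-w_n^T\mathbf b_n\rangle+\alpha_n^2h_n^2\|Fu_n\|^2.$$

Put
$$K_n=1+\max_{l\le n}(\|z_l\|+\|\mathbf b_l\|),\qquad\omega_n=\sum_{l\le n}\rho^{n-l}\|\mathbf b_l\|,\qquad a_n=\rho^n+\sum_{l\le n}\rho^{n-l}\alpha_l.$$
Then $\alpha_n\le a_n\to0$. By (2.2),
$$\|Fu_n\|\lesssim K_n+a_n\max_{l<n}\|Fu_l\|,$$
and induction gives $\|Fu_n\|\lesssim K_n$. Consequently,
$$\begin{gathered}\|\mathbf x_n-\mathbf 1z_n\|+\|\mathbf v_n-\mathbf 1z_n\|+\|u_n-z_n\|\lesssim\omega_n+a_nK_n,\\ \|\boldsymbol\psi_n\|\lesssim a_nK_n,\qquad|R_n|\lesssim a_nK_n^2.\end{gathered} \tag{2.4}$$
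Since $D_n$ is strictly lower triangular, $\|\mathbf b_n\|\lesssim\|\mathbf x_n\|$. Therefore $K_{n+1}\lesssim K_n$.

Steps 2 and 3 derive convergence from the following property, without using the sign of $\nu$.

**(P)** For large $n$ there are numbers $0\le P_n\lesssim\omega_n^2$ such that
$$\delta_n:=2\sum_jw_{n,j}\sigma_{n,j}+q_n(\mathbf b)+P_n-P_{n+1}\ge0.$$
Moreover, if $n_i\to\infty$ and $\delta_{n_i+t}=o(K_{n_i}^2)$ for every $t\in\mathbb Z$, then $\|\mathbf b_{n_i+t}\|=o(K_{n_i})$ for every $t\le0$.

With $V_n=\|z_n\|^2+P_n\lesssim K_n^2$, identity (2.3) becomes
$$V_{n+1}=V_n-\delta_n+R_n.$$

*Step 2. An estimate on intervals.* Assume (P), put $\tau'=2\tau\inf_n h_n$, and fix $\varepsilon>0$. We claim that there is an integer $L$ such that every large $n$ satisfies at least one of
$$\text{(a)}\ \ \sum_{|t|\le L}\delta_{n+t}\ge K_n^2/L,\qquad\qquad\text{(b)}\ \ R_n+\tau'\alpha_nV_n\le\varepsilon a_nK_n^2.$$

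Otherwise, there are $n_i\to\infty$ at which (b) fails and $\delta_{n_i+t}=o(K_{n_i}^2)$ for every $t$. By (P), $\omega_{n_i}=o(K_{n_i})$. Along $n=n_i$, the estimates (2.4) give $V_n=\|z_n\|^2+o(K_n^2)$ and
$$\begin{aligned}R_n&=-2\alpha_nh_n\langle Fz_n,z_n\rangle+o(a_nK_n^2)\\ &\le-\tau'\alpha_nV_n-2\alpha_nh_n\langle F0,z_n\rangle+o(a_nK_n^2).\end{aligned}$$
If $K_n\to\infty$, then $\langle F0,z_n\rangle=o(K_n^2)$. If $\{K_n\}$ is bounded, pass to a subsequence with $z_{n_i}\rightharpoonup y$. Then $v_{n_i,j}\rightharpoonup y$ and $b_{n_i,j}\to0$ for each $j$, so $y\in\Omega$ and $\langle F0,y\rangle\ge0$. In either case (b) holds for some $i$, a contradiction. This proves the claim.

Now sum $R_l+\tau'\alpha_lV_l$ over $n'\le l<n$, where $n'$ is large. Each term is at most a constant times $a_lK_l^2$. Thus a term satisfying (a) is at most
$$(2L+1)^{-1}\sum_{|t|\le L}\delta_{l+t}.$$
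The terms satisfying (a) with $n'+L\le l<n-L$ therefore sum to at most $\sum_{l=n'}^{n-1}\delta_l$. The at most $2L$ terms near the ends contribute at most $\varepsilon K_n^2$. For the terms satisfying (b), use
$$(1-\rho)\sum_{l=n'}^{n-1}a_l\le a_{n'-1}+\sum_{l=n'}^{n-1}\alpha_l.$$
After rescaling $\varepsilon$, we conclude that for every $\varepsilon>0$ there is $n_0$ such that
$$V_n\le V_{n'}-\sum_{l=n'}^{n-1}\alpha_l(\tau'V_l-\varepsilon K_n^2)+\varepsilon K_n^2,\qquad n>n'\ge n_0. \tag{2.5}$$

*Step 3. Property (P) implies strong convergence.* Fix $c>0$ and take $\varepsilon=\min\{c,\tau'c/2\}$. If $V_l>cK_n^2$ for all $l\in[n_0,n)$, then (2.5) gives
$$V_n\le V_{n_0}+\varepsilon K_n^2\Big(1-\sum_{l=n_0}^{n-1}\alpha_l\Big).$$
The right side is negative for large $n$. Hence, for large $n$, there is a last index $n'\in[n_0,n)$ with $V_{n'}\le cK_n^2$. Applying (2.5) from this index gives $V_n\le3cK_n^2$. Thus $V_n=o(K_n^2)$.

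It follows that $\delta_n\le V_n+R_n=o(K_n^2)$. Since $K_{n+1}\lesssim K_n$, property (P) gives $\|\mathbf b_n\|=o(K_n)$. Therefore $\|z_n\|+\|\mathbf b_n\|=o(K_n)$, which forces $\{K_n\}$ to be bounded. Thus $z_n\to0$ and $\mathbf b_n\to0$, and (2.4) gives $\mathbf x_n\to0$.

*Step 4. Proof of (i).* Choose $c>0$ and $n_1$ so that $Q(\mathbf b')\ge2c\sum_l\|\mathbf b'_l\|^2$ for real finitely supported sequences in $[n_1,\infty)$. Summing over an orthonormal basis extends this inequality to $H^m$-valued sequences. For $n\ge n_1$, let
$$P_n=\sup_{\mathbf b'}\sum_{l\ge n}\big(c\|\mathbf b'_l\|^2-q_l(\mathbf b')\big),$$
where $\mathbf b'$ ranges over the finitely supported sequences that agree with $\mathbf b$ before time $n$.

The zero continuation shows that $P_n\ge0$. Put $Y^2=\sum_{l\ge n}\|\mathbf b'_l\|^2$. By (H2), the terms coupling past and future are $O(\omega_nY)$, so the sum is at most $-cY^2+O(\omega_nY)$. Hence $P_n\lesssim\omega_n^2$.

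Restricting the supremum to $\mathbf b'_n=\mathbf b_n$ gives
$$P_n\ge c\|\mathbf b_n\|^2-q_n(\mathbf b)+P_{n+1}.$$
Thus $\delta_n\ge c\|\mathbf b_n\|^2$, and (P) holds.

*Step 5. Proof of (ii).* We first localize the negativity of $Q$. Every tail supports a finitely supported real unit vector $\mathbf b$ with $Q(\mathbf b)\le\nu/2$. Let $\mathbf b^{(i)}$ be $L^{-1/2}$ times its restriction to $[i,i+L)$. Then $\sum_i\|\mathbf b^{(i)}\|^2=1$. In $\sum_iQ(\mathbf b^{(i)})$, the term of $Q(\mathbf b)$ coupling times $n$ and $l$ is multiplied by $(1-|n-l|/L)_+$. By (H2),
$$\sum_iQ(\mathbf b^{(i)})=Q(\mathbf b)+O(1/L).$$
We can therefore fix $L$ and $c>0$ such that arbitrarily late intervals $\mathcal I=[l,l+L)$ support a real unit vector $\mathbf y$ with $Q(\mathbf y)\le-c$.

Take $H=\mathbb R^2$ and $F=I$. We prescribe residuals with $\sigma_{n,j}\ge0$ and construct the mappings afterwards.

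Suppose first that $\mathbf x_l=\mathbf 1e$, where $e,e'$ are orthonormal, and that $\alpha_n=0$ on $\mathcal I$. Let $v^y_{n,j}$ be the scalar query points produced by the residuals $\mathbf y$ from the zero state at time $l$. With $c'=c/(4Lm\sup_{n,j}w_{n,j})$, set
$$t_{n,j}=c'-y_{n,j}(v^y_{n,j}-y_{n,j}),\qquad b_{n,j}=\varepsilon y_{n,j}e'+\varepsilon^2t_{n,j}e\qquad(n\in\mathcal I).$$
Then $v_{n,j}=(1+O(\varepsilon^2))e+\varepsilon v^y_{n,j}e'$. Identity (2.3), started at time $l$, has no remainder, and we get
$$\sigma_{n,j}=c'\varepsilon^2+O(\varepsilon^4),\qquad\|z_{l+L}\|^2\ge1+\tfrac c2\varepsilon^2-O(\varepsilon^4).$$
All these bounds are uniform in $\mathcal I$.

Fix a small $\varepsilon>0$. By homogeneity and continuity, there is $\vartheta\in(0,\varepsilon)$, independent of $\mathcal I$, with the following property. Suppose that
$$z_l\ne0,\qquad\|\mathbf x_l-\mathbf 1z_l\|\le\vartheta\|z_l\|, \tag{2.6}$$
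and that $\alpha_n\le\vartheta$ on $\mathcal I$. Then residuals can be chosen on $\mathcal I$ so that $\sigma_{n,j}\ge0$ and $\|z_{l+L}\|\ge(1+2\vartheta)\|z_l\|$. All stored vectors and query points stay within $O(\varepsilon)\|z_l\|$ of $z_l$.

Follow $\mathcal I$ by a waiting period of length $L'$, on which $\mathbf b_n=0$ and $\alpha_n=\vartheta'/L'$. Since $\Phi$ is bounded, variation of constants and Gronwall's inequality give
$$\mathbf x_n=\Phi(n,l+L)\mathbf x_{l+L}+O(\vartheta')\|z_l\|,$$
uniformly in $L'$. Fix $\vartheta'>0$ sufficiently small, and take $L'$ large and such that the period ends at another interval of the above kind. By (H2), condition (2.6) holds again, and $\|z\|$ has grown by a factor of at least $1+\vartheta$ over the cycle. Throughout the cycle, the query points stay within $\|z_l\|/2$ of $z_l$.

Start from $\mathbf x_1=\mathbf 1e$ with a waiting period, and repeat the cycle. Let $L'\to\infty$, and take positive steps tending to zero on the intervals $\mathcal I$. Then (1.2) holds, $\|\mathbf x_n\|\to\infty$ and $\|v_{n,j}\|\to\infty$.

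Finally, let $J_{n,j}$ be given by Lemma 1.3 for $(v_{n,j},b_{n,j})$, and put
$$T_{n,j}x=\min\{1,\|x\|/\|v_{n,j}\|\}\,J_{n,j}x.$$
These Lipschitz mappings produce the prescribed residuals and satisfy $\langle x-T_{n,j}x,T_{n,j}x\rangle\ge0$. They tend to zero uniformly on bounded sets, so they are weakly regular with respect to $\{0\}$.

*Step 6. Proof of (iii).* The modified scheme satisfies (H1)–(H3), and its form is
$$(1+\varepsilon)^2Q(\mathbf b)-2\varepsilon(1+\varepsilon)\sum_n\langle\Lambda_n\mathbf b_n,\mathbf b_n\rangle.$$
If $\nu>0$, its index is positive for small $\varepsilon$. If $\nu\le0$, its index is negative for every $\varepsilon>0$. Now apply (i) and (ii). □

Next let the coefficients be constant, and drop their subscripts. Put $E_0=E-\mathbf 1\pi^T$ and $B_0=B-\mathbf 1w^T$. By (H2), $E_0$ has spectral radius less than $1$. Define
$$G(\zeta)=D+C(\zeta I-E_0)^{-1}B_0,\qquad\Pi(\zeta)=2\Lambda+\Lambda G(\zeta)+G(\zeta)^*\Lambda-ww^T.$$
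Parseval's identity gives $\nu=\min_{|\zeta|=1}\lambda_{\min}\Pi(\zeta)$.

A *rotating orbit* consists of tuples $\mathbf x$ and $\mathbf b\ne0$ in a Euclidean space and an orthogonal map $\Theta$, acting componentwise, such that
$$E\mathbf x-B\mathbf b=\Theta\mathbf x,\qquad\langle b_j,v_j-b_j\rangle\ge0\quad(1\le j\le m),\qquad\text{where }\mathbf v=C\mathbf x-D\mathbf b.$$
Such a $\Theta$ exists exactly when $\mathbf x$ and $E\mathbf x-B\mathbf b$ have the same Gram matrix. Hence the existence of a rotating orbit is a semidefinite feasibility problem of order $k+m$.

**Theorem 2.2** *A scheme with constant coefficients satisfying (H1)–(H3) is universally convergent if and only if it has no rotating orbit. If it has one, convergence fails in a Euclidean space for some sequences of linear firmly nonexpansive mappings, some $F$ of the form $Fx=x-u$, and some steps satisfying (1.2).*

*Proof* There are three steps.

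*Step 1. If there is no rotating orbit, then $\Pi\succeq0$ on the unit circle.* Let $|\zeta|\ge1$. The complex solutions of $Ex-Bb=\zeta x$ are exactly
$$x=\mathbf 1z-(\zeta I-E_0)^{-1}B_0b,\qquad(1-\zeta)z=w^Tb. \tag{2.7}$$
We call them *modes*. Their query points are $v=\mathbf 1z-G(\zeta)b$. For $|\zeta|=1$ we have $2\,\mathrm{Re}(\overline{w^Tb}\,z)=|w^Tb|^2$. Hence the numbers $\sigma_j=\mathrm{Re}\,\bar b_j(v_j-b_j)$ satisfy
$$2\sum_jw_j\sigma_j=-b^*\Pi(\zeta)b. \tag{2.8}$$

Suppose that $b^*\Pi(\zeta)b<0$ for some $|\zeta|=1$. By continuity we may assume $\zeta\ne1$, so that (2.7) determines $z$. Put
$$\bar\sigma=\frac{\sum_jw_j\sigma_j}{\sum_jw_j}>0,\qquad t_j=\bar\sigma-\sigma_j.$$
Then $w^Tt=0$, so there is a real mode with multiplier $1$, residual $\varepsilon t$ and $z=1/\varepsilon$. The direct sum of the two modes, in $\mathbb C\oplus\mathbb R=\mathbb R^3$, satisfies
$$\langle b_j,v_j-b_j\rangle=\sigma_j+t_j+O(\varepsilon^2)=\bar\sigma+O(\varepsilon^2).$$
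For small $\varepsilon$ it is a rotating orbit, a contradiction.

*Step 2. Sufficiency.* Suppose that there is no rotating orbit. We verify (P). Take a minimal realization $G(\zeta)=D+\hat C(\zeta I-\hat E)^{-1}\hat B$, whose state space is trivial if $G$ is constant. Enlarge $\rho$, if necessary, so that $\hat E^t=O(\rho^t)$. Define $\xi_1=0$ and $\xi_{n+1}=\hat E\xi_n+\hat B\mathbf b_n$. Then
$$\mathbf v_n=\mathbf 1z_n-\hat C\xi_n-D\mathbf b_n+\boldsymbol\psi_n.$$
By Step 1, Lemma 1.1 applies to $Z=\Lambda(I+G)-\frac12ww^T$. It gives $P\succ0$ such that $P_n=\langle\xi_n,P\xi_n\rangle$ satisfies $P_{n+1}-P_n\le q_n(\mathbf b)$. Thus $\delta_n\ge0$ and $P_n\lesssim\omega_n^2$.

Suppose that $\delta_{n_i+t}=o(K_{n_i}^2)$ for every $t$. By a diagonal argument, any subsequence has a further subsequence along which the Gram matrices of
$$(z_{n_i+t},\xi_{n_i+t},\mathbf b_{n_i+t})/K_{n_i}$$
converge, for each $t\in\mathbb Z$, to a matrix $X_t$. By (2.4), the limit $\bar V$ of $V_{n_i+t}/K_{n_i}^2$ is independent of $t$.

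Let $\mathcal K$ be the set of Gram matrices of tuples $(z,\xi,\mathbf b)$ satisfying
$$\|z\|^2+\langle\xi,P\xi\rangle=\bar V,\qquad\langle b_j,v_j-b_j\rangle\ge0,\qquad\text{where }\mathbf v=\mathbf 1z-\hat C\xi-D\mathbf b.$$
These conditions are linear in the Gram matrix, so $\mathcal K$ is closed and convex. It is bounded because $P\succ0$, $\|b_j\|\le\|v_j\|$ and $D$ is strictly lower triangular.

Let $\mathcal GX$ and $\mathcal G'X$ be the Gram matrices of $(z,\xi)$ and $(z-w^T\mathbf b,\hat E\xi+\hat B\mathbf b)$. By (2.4), $X_t\in\mathcal K$ and $\mathcal GX_{t+1}=\mathcal G'X_t$.

Suppose that $X\in\mathcal K$ and $\mathcal GX=\mathcal G'X$. Realize $X$ in a Euclidean space. Some orthogonal $\Theta$ then satisfies $\Theta z=z-w^T\mathbf b$ and $\Theta\xi=\hat E\xi+\hat B\mathbf b$. Iteration gives $\xi=\sum_{t\ge1}\hat E^{t-1}\hat B\Theta^{-t}\mathbf b$. Since $\hat C\hat E^{t}\hat B=CE_0^{t}B_0$ for $t\ge0$, the tuple
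$$\mathbf x=\mathbf 1z-\sum_{t\ge1}E_0^{t-1}B_0\Theta^{-t}\mathbf b$$
satisfies $E\mathbf x-B\mathbf b=\Theta\mathbf x$ and $C\mathbf x-D\mathbf b=\mathbf v$. There is no rotating orbit, so $\mathbf b=0$, and hence $\xi=0$.

Thus the only solution of $\mathcal GX=\mathcal G'X$ in $\mathcal K$ is the matrix $X_*$ with $\|z\|^2=\bar V$ and all other entries zero. It is extreme, because it is the only point of $\mathcal K$ at which the nonnegative linear function $\|\xi\|^2+\|\mathbf b\|^2$ vanishes. Lemma 1.4 gives $X_t=X_*$ for every $t$. Hence $\|\mathbf b_{n_i+t}\|=o(K_{n_i})$, which proves (P). Steps 1–3 of the proof of Theorem 2.1 now give convergence.

*Step 3. Necessity.* Let $(\mathbf x,\mathbf b,\Theta)$ be a rotating orbit. Then $\mathbf x\ne0$, since otherwise triangularity and $\|b_j\|\le\|v_j\|$ would give $\mathbf b=0$. Take $J_j=I$ if $b_j=0$, and take $J_j$ from Lemma 1.3 otherwise. The sequences $T_{n,j}=\Theta^nJ_j\Theta^{-n}$ are weakly regular with respect to the whole space or $\{0\}$, respectively. Thus $\Omega=\{0\}$.

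For $Fx=x-u$, the variables $\mathbf y_n=\Theta^{-n}\mathbf x_n$ satisfy
$$\mathbf y_{n+1}=\mathcal M\mathbf y_n+\alpha_n\Theta^{-1}g(\Theta^{-n}u-\mathcal L\mathbf y_n).$$
Here $\mathcal M$ and $\mathcal L$ are linear, independent of $n$ and $u$, and $\mathcal M\mathbf x=\mathbf x$. Choose a linear functional $\ell\ne0$ with $\ell\mathcal M=\ell$. Define $u$ by $\langle u,y\rangle=\ell(\Theta^{-1}gy)$ for all $y$. Then
$$\ell(\mathbf y_{n+1})=\ell(\mathbf y_n)+\alpha_n\langle u,\Theta^{-n}u-\mathcal L\mathbf y_n\rangle.$$

If $u=0$, any start with $\ell(\mathbf y_1)\ne0$ fails to converge to zero. If $u\ne0$, compactness of the orthogonal group gives infinitely many $n$ with $\langle u,\Theta^{-n}u\rangle\ge\|u\|^2/2$. Put $\alpha_n=1/(i+1)$ at the $i$th such index, and $\alpha_n=2^{-n}$ elsewhere. Then (1.2) holds, and $\mathbf y_n\to0$ would imply $\ell(\mathbf y_n)\to\infty$, which is impossible. □

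We return to the split inclusion problem. Fix $\beta\in(0,1)$, $\lambda\in(0,1]$, an inertial parameter $\theta\in[0,1)$ and an integer delay $d\ge0$. From arbitrary $x_{-d},\dots,x_1$, generate
$$\begin{cases}t_n=x_n+\theta(x_n-x_{n-1}),\\ y_n=\lambda\,\mathrm{Res}^N_{s_n}\big(t_n+\gamma A^*(\mathrm{Res}^M_{r_n}-I)At_{n-d}\big)+(1-\lambda)t_n,\\ x_{n+1}=\beta(I-\mu\alpha_nF)W_ny_n+(1-\beta)t_n.\end{cases} \tag{2.9}$$
Write $\eta=\eta_1$ and
$$p_1=2\lambda(1-\lambda)+\frac{\lambda^2}\eta,\qquad p_2=\frac{\lambda(1-\eta)}\eta,\qquad p_3=\frac1\eta-\frac{\beta(1-\theta+2\theta^2)}{(1-\theta)^2},\qquad p_4=\frac{\beta d}{1-\theta}.$$
If $p_1p_3>p_2^2$, put
$$\Gamma=\frac{2(p_1p_3-p_2^2)}{\lambda(p_3+2p_2p_4+p_1p_4^2)},$$
and otherwise put $\Gamma=0$.

**Theorem 2.3** *Let $\gamma,\mu>0$ and $\eta_i\in(0,1)$, and put $\kappa=\gamma\|A\|^2$.*

*(i) Suppose that $\kappa\le\Gamma$. Let $N,M$ be maximal monotone, let each $S_i$ be quasinonexpansive with $I-S_i$ demiclosed at zero, and let $F$ be Lipschitz and strongly monotone. Assume (1.2), $\liminf r_n>0$, $\liminf s_n>0$ and $\Omega=\bigcap_i\mathrm{Fix}(S_i)\cap\mathrm{SIP}(M,N)\ne\emptyset$. Then (2.9) converges strongly to the solution of (1.1).*

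*(ii) Suppose that $\kappa>\Gamma$. Take $H_1=H_2=\mathbb R^2$, $A$ a multiple of the identity, $F=I$ and $r_n=s_n=1$. There are linear monotone $N,M$ and linear nonexpansive $S_i$, with $\Omega=\{0\}$, such that (2.9) has an unbounded run whenever $\sup_n\alpha_n$ is sufficiently small.*

*Proof* There are three steps.

*Step 1. Computation of $\Pi$.* Store $\mathbf x_n=(x_n,\dots,x_{n-d-1})$ and use the mappings of Lemma 1.2. Put
$$X_n=\kappa b_{n,1}+b_{n,2},\qquad Y_n=\lambda X_n+2\eta b_{n,3}.$$
Then (2.9) has the form (2.1), with
$$\mathbf v_n=(t_{n-d},\ t_n-\kappa b_{n,1},\ t_n-\lambda X_n),\qquad x_{n+1}=t_n-\beta Y_n-\alpha_n\beta\mu F(t_n-Y_n).$$
The matrix $E$ has the simple eigenvalue $1$, and its other eigenvalues lie in $\{\theta,0\}$. Moreover,
$$z_n=\frac{x_n-\theta x_{n-1}}{1-\theta},\qquad w=\frac\beta{1-\theta}(\lambda\kappa,\lambda,2\eta)^T,\qquad h=\frac{\beta\mu}{1-\theta}.$$
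Thus (H1)–(H3) hold.

When the descent steps vanish, we have
$$x_{n+1}-x_n=\theta(x_n-x_{n-1})-\beta Y_n,\qquad t_{n+1}-t_n=\theta^2(x_n-x_{n-1})-(1+\theta)\beta Y_n.$$
Along a mode, these identities give
$$z_n-t_n=-\frac{\beta\theta^2Y_n}{(1-\theta)(\zeta-\theta)},\qquad t_n-t_{n-d}=-\varphi(\zeta)Y_n,$$
where
$$\varphi(\zeta)=\beta\Big(1+\theta+\frac{\theta^2}{\zeta-\theta}\Big)\sum_{i=1}^d\zeta^{-i}.$$
Substitute $(G(\zeta)b)_j=z-v_j$ in the definition of $\Pi$ and complete the square in $b_1$. For $|\zeta|=1$, this gives
$$\begin{aligned}\frac{1-\theta}\beta\,b^*\Pi(\zeta)b={}&2\lambda\kappa\Big|b_1-\frac{X+\varphi(\zeta) Y}2\Big|^2+p_1|X|^2-2p_2\,\mathrm{Re}\,\bar XY\\ &+p_3(\zeta)|Y|^2-\frac{\lambda\kappa}2|X+\varphi(\zeta) Y|^2,\end{aligned} \tag{2.10}$$
where
$$p_3(\zeta)=\frac1\eta-\frac\beta{1-\theta}\Big(1+2\theta^2\,\mathrm{Re}\frac1{\zeta-\theta}\Big).$$
We have $p_3(\zeta)\ge p_3(1)=p_3$ and $|\varphi(\zeta)|\le\varphi(1)=p_4$. Hence (2.10) is at least its first term plus $\Psi(|X|,|Y|)$, where
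$$\Psi(X,Y)=p_1X^2-2p_2XY+p_3Y^2-\frac{\lambda\kappa}2(X+p_4Y)^2.$$
For $\zeta=1$ and real $b$, expression (2.10) equals its first term plus $\Psi(X,Y)$.

The form $\Psi$ is a rank-one perturbation of $p_1X^2-2p_2XY+p_3Y^2$. It is positive definite for $\kappa<\Gamma$ and takes a negative value for $\kappa>\Gamma$. For $\kappa=\Gamma$ it is positive semidefinite, with kernel spanned by the positive vector $(p_3+p_2p_4,\ p_2+p_1p_4)$.

*Step 2. Proof of (i).* If $\kappa<\Gamma$, then $\nu>0$ and Theorem 2.1 applies. Let $\kappa=\Gamma$, and suppose that there is a rotating orbit. Diagonalizing $\Theta$ over $\mathbb C$ splits it into orthogonal modes with $|\zeta|=1$. Since $\Pi\succeq0$, summing (2.8) shows that each mode satisfies $b^*\Pi(\zeta)b=0$.

Consider a mode with $b\ne0$. All the estimates of Step 1 are equalities for it. Thus $(|X|,|Y|)$ is a nonzero null vector of $\Psi$, and
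$$\bar XY>0,\qquad p_3(\zeta)=p_3,\qquad\varphi(\zeta)=p_4.$$
Since $w^Tb=\beta Y/(1-\theta)\ne0$, (2.7) gives $\zeta\ne1$. The last two equalities then force $\theta=0$ and $d=0$. In that case $b_1=X/2$, $Y=p_2X/p_3$ and $v_1=\beta Y/(1-\zeta)$. Consequently,
$$\mathrm{Re}\,\bar b_1(v_1-b_1)=\frac{|X|^2}4\Big(\frac{\beta p_2}{p_3}-1\Big)<0,$$
because $p_3=1/\eta-\beta>p_2$. Summing over the modes contradicts the first inequality in the definition of a rotating orbit. Theorem 2.2 now gives convergence.

*Step 3. Proof of (ii).* Choose a real $b$ with $b^T\Pi(1)b<0$. After a small perturbation, all $b_j$ and $\chi:=w^Tb$ are nonzero. Choose $c>0$ so small that
$$\bar\sigma:=\frac{-\frac12b^T\Pi(1)b-c\chi^2}{\sum_jw_jb_j^2}>0.$$
Define real numbers $e_j$ by
$$\frac\chi{b_j}\Big(e_j+\frac12-c\Big)-\frac{(G(1)b)_j}{b_j}-1=\bar\sigma.$$
Multiplying by $w_jb_j^2$ and summing gives $\sum_jw_jb_je_j=0$.

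Consider the mode with $\zeta=\exp(\mathrm i\varepsilon+c\varepsilon^2)$ and residuals $b_j^\varepsilon=b_j(1+\mathrm i\varepsilon e_j)$. As $\varepsilon\downarrow0$, it has
$$z=\frac\chi{1-\zeta}=\chi\Big(\frac{\mathrm i}\varepsilon+\frac12-c+o(1)\Big),\qquad\mathrm{Re}\frac{v_j}{b_j^\varepsilon}\to1+\bar\sigma.$$
Fix a small $\varepsilon>0$. The nonzero numbers $m_j=b_j^\varepsilon/v_j$ then satisfy $\mathrm{Re}\,m_j>|m_j|^2$. On $\mathbb C=\mathbb R^2$, take the multiplication operators
$$M=\frac{m_1}{1-m_1},\qquad N=\frac{m_2}{1-m_2},\qquad S_1=1-2m_3,\qquad S_i=I\quad(i\ge2).$$
They have the required properties, and $I-T_{n,j}$ is multiplication by $m_j$. Thus (2.9) reads $\mathbf x_{n+1}=(\mathcal M+O(\alpha_n))\mathbf x_n$, where $\mathcal M$ has the eigenvalue $\zeta$ and $|\zeta|>1$.

Choose $\varrho\in(1,|\zeta|)$ different from the moduli of all eigenvalues of $\mathcal M$. Split $\mathbf x=\mathbf x^++\mathbf x^-$ according to the spectrum outside and inside the circle of radius $\varrho$. In suitable norms, $\mathcal M$ expands the first part by a factor greater than $\varrho$ and has norm less than $\varrho$ on the second. For small $\sup_n\alpha_n$, the cone $\|\mathbf x^+\|\ge\|\mathbf x^-\|$ is therefore invariant, and $\|\mathbf x_{n+1}^+\|\ge\varrho\|\mathbf x_n^+\|$ on it. This gives an unbounded run. □

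For the original iteration with variable parameters, we obtain the following result.

**Corollary 2.1** *Let $N$, $M$, $S_i$, $F$, $\Omega$, $\mu$, $\{\eta_i\}$, $\{\alpha_n\}$, $\{r_n\}$ and $\{s_n\}$ be as in Theorem 2.3(i). Let $\{\beta_n\}$ and $\{\gamma_n\}$ be any sequences in $(0,1]$ that are bounded away from zero. If*
$$0<\gamma\|A\|^2<\liminf_{n\to\infty}\Big(4-2\gamma_n+\frac{2\gamma_n(1-\eta_1)(1-\beta_n)}{1-\beta_n\eta_1}\Big), \tag{2.11}$$
*then (1.3) converges strongly to the solution of (1.1). If $\limsup\beta_n<1$, the right side of (2.11) exceeds $2$.*

*Proof* Here $k=1$ and $G_{n,l}=0$ for $l<n$. Hence $\nu=\liminf_n\lambda_{\min}\Pi_n$, where $\Pi_n$ is given by (2.10) with $\theta=d=0$, $\beta=\beta_n$ and $\lambda=\gamma_n$. That computation is also valid for $\beta=1$. For these values, $p_1p_3>p_2^2$ and $\Gamma$ is the expression in parentheses in (2.11). Every cluster point of $\{\Pi_n\}$ is therefore positive definite, so $\nu>0$. Apply Theorem 2.1(i). The last assertion follows from $0<\inf_n\gamma_n$ and $\gamma_n\le1$. □

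**Remark 2.1** For $\beta=\lambda=\eta_1=1/2$, the exact range in (1.3) is $0<\gamma\|A\|^2\le10/3$, whereas [15] requires $\gamma\|A\|^2<1$. The bound becomes $3$ with inertia $\theta=1/3$ alone, and $20/9$ with delay $d=1$ alone.

The strict bound without memory can also be obtained by combining the composition rules of [2, 5, 11] with a convergence theorem such as [1]. The inertial factor in $p_3$ is the one familiar from inertial Krasnoselskii–Mann iterations [18]. Our main contribution is the criterion in Theorems 2.1 and 2.2, which requires neither a reduction to one averaged mapping nor any condition on $\|x_n-x_{n-1}\|/\alpha_n$.

**Remark 2.2** Both outcomes occur when $\nu=0$. Theorem 2.3 gives convergence at $\kappa=\Gamma>0$, while the scheme $x_{n+1}=x_n-2b_n-\alpha_nFx_n$ with $v_n=x_n$ has the rotating orbit $b=x\neq0$, $\Theta=-I$. For variable coefficients we do not classify the case $\nu=0$, beyond Theorem 2.1(iii).

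The counterexamples in Theorems 2.1 and 2.2 use mappings that depend on $n$. We therefore do not claim that these general criteria are necessary for a fixed finite family of nonexpansive mappings. Theorem 2.3(ii) does give necessity for (2.9) within the operator class of [15].
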